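\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mean}{\texttt{Mean}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Single-Epoch Smooth DP-SCO without Logarithmic Overhead,\\ and below $n^{1/4}$ Batch Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private stochastic convex optimization (DP-SCO) with $O(1)$-smooth losses when each of $n$ examples may be used in only one step. Choquette-Choo, Ganesh and Thakurta came within polylogarithmic factors of the optimal $(\varepsilon,\delta)$-DP rate using $\sqrt n$ batch gradient steps, or $\widetilde O(n^{1/4})$ steps if the constraint set contains the global minimizer. They suggested that $n^{1/4}$ steps are necessary.

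We give two single-epoch algorithms that work wherever the minimizer lies and are private without convexity. The first attains the optimal rate up to a \emph{constant} factor in at most $2n^{1/4}$ steps, under approximate and also under \emph{pure} DP. Its privacy error scales with the normalized Gaussian width $\omega=O(\sqrt p)$ of the constraint set. The second takes $O((\omega^2\log n)^{1/3}n^{1/6})$ steps and loses logarithmic factors only in the privacy term. On the simplex or the $\ell_1$ ball in polynomial dimension, it reaches excess risk $O(1/\sqrt n)$ under approximate DP in $\widetilde O(n^{1/6})$ steps. The first step bound is tight on high-dimensional Euclidean balls. The smaller of the two is tight, up to logarithms, in the worst case over sets of a given width.
\end{abstract}

\section{Introduction}

The statistical cost of privacy in stochastic convex optimization is well understood. With $L$-Lipschitz losses on a ball of diameter $R$ in $\R^p$, the minimax excess risks under $(\varepsilon,\delta)$-DP (for the usual range of $\delta$) and under $\varepsilon$-DP have order
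\begin{equation}\label{eq:rates}
LR\Big(\frac1{\sqrt n}+\frac{\sqrt{p\log(1/\delta)}}{\varepsilon n}\Big)
\qquad\text{and}\qquad
LR\Big(\frac1{\sqrt n}+\frac{p}{\varepsilon n}\Big),
\end{equation}
respectively, whenever these are below $LR$ \cite{BST,BFTT}. Attention has since moved to the resources needed to reach these rates \cite{FKT,ZTC,GLZW,RL,MN}.

Our starting point is the main theorem of Choquette-Choo, Ganesh and Thakurta \cite{CGT}. For smooth losses, their algorithm gets within a factor $\mathrm{polylog}(n,1/\delta)$ of the first rate in one epoch and few adaptive steps. Constraints hurt in their analysis: the number of steps grows from $\widetilde O(n^{1/4})$ to $\sqrt n$ when the global minimizer is infeasible. We remove the logarithmic factors, cover the second rate as well, and show that constraints can lower both the risk and the number of steps by polynomial factors.

\mypar{Problem definition} Let $\C\subset\R^p$ be compact and convex with diameter at most $R$, translated so that $0\in\C$. Norms are Euclidean. Examples $d_1,\dots,d_n\sim\mathcal D$ are i.i.d.\ and must be read in order. For $d$ in the support of $\mathcal D$ and $x,y\in\C$, we assume
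\[
\|\nabla f(x,d)\|\le L,\qquad \|\nabla f(x,d)-\nabla f(y,d)\|\le M\|x-y\|.
\]
Only the population loss $F(x)=\E_d f(x,d)$ has to be convex. Let $x^*$ minimize $F$ over $\C$, and write $\gap(x)=F(x)-F(x^*)$. Put $\kappa=1+MR/L$. As in \cite{CGT}, ``$O(1)$-smooth'' means $\kappa=O(1)$.

Two datasets are neighbors if one example is replaced by an arbitrary one, which includes the zero-out relation of \cite{CGT}. We take $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$. For a compact set $\K$, let $w(\K)=\E\max_{x\in\K}\ip Zx$ with $Z\sim\mathcal N(0,I)$. Our bounds involve
\[
\omega=1+\frac{w(\C)}R,\qquad
\sigma=\begin{cases}4\sqrt{\ln(2/\delta)}/\varepsilon,&\delta>0,\\ 2\sqrt{p+2}/\varepsilon,&\delta=0.\end{cases}
\]
Always $\omega\le2\sqrt p$. For the simplex, the $\ell_1$ ball, or any polytope with $\mathrm{poly}(p)$ vertices, $\omega=O(\sqrt{\log p})$.

\mypar{Our result} For $O(1)$-smooth losses and every $\C$, we obtain the following in a single epoch with at most $2n$ gradient evaluations.
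\begin{enumerate}
\item \textbf{No logarithmic overhead}: excess risk $O(LR\alpha)$, where $\alpha=1/\sqrt n+\sigma\omega/n$, in at most $2\alpha^{-1/2}\le2n^{1/4}$ batch gradient steps. Since $\omega\le2\sqrt p$, this gives both rates in \eqref{eq:rates}.
\item \textbf{Fewer than $n^{1/4}$ steps}: excess risk $O(LR\bar\alpha)$, where $\bar\alpha=1/\sqrt n+\sigma\omega\ln^4n/n$, in $O((\omega^2\ln n/\bar\alpha)^{1/3})$ steps. This is polynomially fewer than $n^{1/4}$ whenever $\omega\le n^{1/8-c}$ for a constant $c>0$.
\end{enumerate}
As an example, take the simplex with $\varepsilon=1$, $\delta=n^{-2}$ and $p=n^{3/2}$. The theorem of \cite{CGT} gives risk $\widetilde O(LRn^{-1/4})$ in $\sqrt n$ steps. Ours gives risk $O(LRn^{-1/2})$ in $O(n^{1/6}\log^{2/3}n)$ steps.

\mypar{Gradient complexity and batch gradient steps} A batch gradient step is a collection of gradient queries whose locations are all fixed before any is answered. An algorithm is single epoch if each example is queried in at most one step. Our algorithms may publish all their iterates, and they remain private for arbitrary losses. We count gradients and steps, and do not charge for computation on values that have already been released. The version of our first algorithm that attains \eqref{eq:rates} needs one projection per step. The width-dependent bounds need Gaussian averages of projections or of linear maximizers, which we treat as exact.

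\begin{table}[t]
\centering\small
\begin{tabular}{|l||l|l|l|l|l|}
\hline
\textbf{Algorithm}&\textbf{Privacy term}&\textbf{Gradients}&\textbf{Steps}&\textbf{Single}&\textbf{Convexity}\\
&&&&\textbf{epoch}&\textbf{for privacy}\\\hline\hline
Theorem~\ref{thm:A}&$O(\sigma\omega/n)$&$2n$&$2n^{1/4}$&Yes&No\\\hline
Theorem~\ref{thm:B}&$\widetilde O(\sigma\omega/n)$&$2n$&$\widetilde O(\omega^{2/3}n^{1/6})$&Yes&No\\\hline\hline
\cite{CGT}, global minimizer in $\C$&$\widetilde O(\sigma\sqrt p/n)$&$2n$&$\widetilde O(n^{1/4})$&Yes&No\\\hline
\cite{CGT}, general&$\widetilde O(\sigma\sqrt p/n)$&$2n$&$\sqrt n$&Yes&No\\\hline
\cite{RL}&$O(\sigma\sqrt p/n)$&$2n$&$O(\sqrt n)$&Yes&No\\\hline
\cite{FKT}&$O(\sigma\sqrt p/n)$&$n$&$O(n)$&Yes&Yes\\\hline
\cite{GLZW}&$\widetilde O(\sigma\sqrt p/n)$&$\widetilde O(n^{9/8})$&$\widetilde O(n^{1/4})$&No&No\\\hline
\end{tabular}
\caption{Upper bounds for $L,R,M=\Theta(1)$ and $\delta>0$. Our two rows also hold for $\delta=0$. The gradient count of \cite{GLZW} is for $p=\Theta(n)$ and $\varepsilon=\Theta(1)$.}
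\label{tab}
\end{table}

\mypar{Our algorithms} Both algorithms move the query point slowly and estimate the gradient by adding up privatized gradient differences along a binary tree. Each tree node has its own batch, so each example enters one noisy average. No privacy budget is split across steps, which is why pure DP needs no separate treatment. \texttt{Anchored-DP-SRGD} feeds these estimates to an accelerated method that is pulled toward one \emph{anchor} per level of the tree. \texttt{Level-DP-SRGD} uses them to cut the constraint set, and moves toward the Steiner point of what remains.

\mypar{Our analysis} The error of a tree node is reused for a whole block of steps, so the iterates become correlated with it. Treating it as bias costs logarithmic factors. Our main lemma shows that with anchors, a reused error is paid for only through its variance. For the second algorithm, we use the fact that Steiner points of nested subsets of $\C$ travel a total distance of $\widetilde O(\omega R)$. We arrange the method so that its queries move slowly and its estimation errors do not build up from step to step.

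\mypar{Comparison to relevant prior work} Table~\ref{tab} lists the closest results. Recursive gradients are due to \cite{SARAH}, and the weighted differences we use come from \cite{ZTC,CGT}. Trees of gradient differences with one batch per node appear in \cite{AFKT,ABG}. Reshef and Levy \cite{RL} avoid extra logarithms by adding fresh Gaussian noise to a secret recursive estimate. Their method is unaccelerated and relies on Gaussian composition. Gao et al.\ \cite{GLZW} obtain $\widetilde O(n^{1/4})$ steps on general sets with many epochs.

Our coupling of iterates is that of \cite{AT,Lan12}. A pull toward the average of the previous epoch is used in variance reduction \cite{Katyusha,AM}, and we apply that idea at all dyadic scales at once. Gaussian smoothing of a potential is a standard tool in online learning \cite{ALST}. The second algorithm builds on accelerated level methods \cite{Lan15} and on the Steiner point analysis of \cite{BKLLS}. For exact gradients, Loginov et al.\ \cite{Loginov} showed that Euclidean-smooth minimization on the $\ell_1$ ball has rate $\widetilde\Theta(T^{-3})$ in $T$ queries. We claim no novelty for that noiseless rate or the geometry behind it. Our contribution there is to keep the rate under privacy, in one epoch, at the optimal sampling error.

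\mypar{Other related work} Gaussian width was brought into private empirical risk minimization by \cite{TTZ}, with algorithms that reuse the data. Linear-time private Frank--Wolfe methods \cite{AFKT,BGN} have nearly dimension-free risk on the $\ell_1$ ball under weaker, non-Euclidean assumptions, and are unaccelerated. Menart and Nikolov \cite{MN} study lower bounds on the total number of gradients.

\mypar{Future directions}
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Can the factor $\ln^4n$ in $\bar\alpha$ be removed, so that one algorithm has both guarantees?
\item For large $\kappa$, the privacy term of Theorem~\ref{thm:A} grows like $\sqrt\kappa$. Must a single-epoch algorithm that is private without convexity lose an unbounded factor as $\kappa\to\infty$?
\item Our step bounds are tight for the worst set of a given width, and we do not claim that the risk or the number of steps is optimal for every $\C$. What determines them for a particular set?
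\end{enumerate}

\subsection{Our Contribution}
\begin{enumerate}
\item \textbf{Acceleration with reused noise} (Lemma~\ref{lem:anchor}, Theorem~\ref{thm:A}): constant-factor optimal risk under pure and approximate DP in $O(n^{1/4})$ steps. This answers open question (a) of \cite{CGT}.
\item \textbf{Width-dependent batch gradient steps} (Theorem~\ref{thm:B}): a private single-epoch method that goes below $n^{1/4}$ steps. With the lower bounds of Theorem~\ref{thm:lb}, this addresses open question (c) of \cite{CGT}. The exponent $1/4$ is right for high-dimensional Euclidean balls, and $1/6$ is right for high-dimensional $\ell_1$ balls.
\end{enumerate}

\section{Background on (Private) Learning}

\subsection{Private means}
Let $\texttt{clip}(v,\Gamma)$ be the projection of $v$ onto the ball of radius $\Gamma$. For $v_1,\dots,v_B\in\R^q$ with $q\in\{p,p+1\}$, define
\[
\Mean(v_1,\dots,v_B;\Gamma)=\frac1B\sum_{i=1}^B\texttt{clip}(v_i,\Gamma)+\frac\Gamma B\,SZ,\qquad Z\sim\mathcal N(0,I_q).
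\]
If $\delta>0$ we take $S=\sigma$. If $\delta=0$ we take $S=(2/\varepsilon)\sqrt X$, where $X\sim\chi^2_{q+1}$ is independent of $Z$. In both cases $\E S^2\le\sigma^2$.

\begin{lem}[Privacy]\label{lem:priv}
Fix disjoint batches of indices. Suppose an algorithm accesses the data only through at most one call to $\Mean$ per batch. Suppose also that each input vector depends only on its own example, on earlier outputs, and on data-independent randomness, and that the thresholds are fixed. Then the sequence of all outputs is $(\varepsilon,\delta)$-DP.
\end{lem}
\begin{proof}
After scaling by $B/\Gamma$, a call adds $SZ$ to a statistic of sensitivity $2$. For $\delta>0$ this is $\varrho$-zCDP with $\varrho=2/\sigma^2=\varepsilon^2/(8\ln(2/\delta))$. It is therefore $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP \cite{BS}, and the first parameter is at most $\varepsilon$.

For $\delta=0$, the density of $\sqrt XZ$ at $u$ is proportional to $\int_0^\infty x^{-1/2}e^{-\|u\|^2/(2x)-x/2}\,dx=\sqrt{2\pi}\,e^{-\|u\|}$. So $SZ$ has density proportional to $e^{-\varepsilon\|u\|/2}$, as in \cite{CMS}, and the triangle inequality gives $\varepsilon$-DP.

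Now change one example and fix the data-independent randomness. The outputs before its batch have the same law as before. Given them, the call on its batch is private. All later outputs are post-processing.
\end{proof}

\subsection{Recursive estimates on a tree}\label{sec:tree}
Fix an integer $m\ge0$. For a step $t\ge0$, let $\lev(t)$ be the largest $k\le m$ such that $2^k$ divides $t$. Steps of level $m$ are \emph{roots}. Any other step has the \emph{parent} $t^-=t-2^{\lev(t)}$. Terms indexed by $t^-$ are omitted when $t$ is a root.

To track a sequence of vectors $\Psi_t$, we release an estimate $\Delta_t=\Psi_t-\Psi_{t^-}+\xi_t$ and set $G_t=G_{t^-}+\Delta_t$. A \emph{$k$-block} is an integer interval $[i2^k,(i+1)2^k)$, and $I_k(t)$ is the $k$-block containing $t$. For a $k$-block $I$ with first element $s$, put $\xi_I=\xi_s$ if $\lev(s)=k$, and $\xi_I=0$ otherwise. Passing to the parent clears the lowest nonzero binary digit, so
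\begin{equation}\label{eq:tree}
G_t=\Psi_t+\sum_{k=0}^m\xi_{I_k(t)}.
\end{equation}

\subsection{Coupled iterates}
Let $y,z,z'\in\C$ and $\tau\in[0,1]$. Put $x=(1-\tau)y+\tau z$ and $y'=(1-\tau)y+\tau z'$. Smoothness gives $F(y')\le F(x)+\ip{\nabla F(x)}{y'-x}+\frac M2\|y'-x\|^2$. Bounding the linearization at $y$ by $F(y)$, we get
\begin{equation}\label{eq:couple}
F(y')\le(1-\tau)F(y)+\tau\big(F(x)+\ip{\nabla F(x)}{z'-x}\big)+\frac{M\tau^2}2\|z'-z\|^2.
\end{equation}

\section{Our Algorithms}

\mypar{\texttt{Anchored-DP-SRGD}} Let $T\le n/2$ be a power of two. Let $m\ge0$ be the largest integer with $2^m\le\max\{1,T/\kappa\}$. The number of roots is $H=T/2^m\le2\kappa$. For $0\le k\le m$, write $j=m-k$ and set
\begin{equation}\label{eq:params}
\Gamma_k=\frac{4LT}{2^j},\quad
B_k=\Big\lceil\frac n{4H2^j(j+1)^2}\Big\rceil,\quad
v_k=\Gamma_k^2\Big(\frac1{B_k}+\frac{\sigma^2\omega^2}{B_k^2}\Big),\quad
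\lambda_k=\frac1R\sqrt{\frac{Tv_k}{2^k}}.
\end{equation}
Let $\eta_t=t+1$, $A_t=\sum_{i=0}^t\eta_i$ (so $A_{-1}=0$), and $\tau_t=\eta_t/A_t=2/(t+2)$. Define
\[
\Phi_0(\theta)=\max_{z\in\C}\Big\{\ip\theta z-\frac{\|z\|^2}2\Big\},\qquad
\Phi(\theta)=\E\,\Phi_0(\theta+\rho Z),\qquad \rho=\frac R\omega.
\]
The gradient of $\Phi_0$ is the projection $\Pi_\C$, so $\nabla\Phi(\theta)=\E\,\Pi_\C(\theta+\rho Z)\in\C$.

Algorithm~\ref{alg:A} maintains dual iterates $\theta_t$. The \emph{anchor} $c_I$ of a $k$-block $I$ is the average of $\theta_t$ over the preceding $k$-block. The first $k$-block has anchor $0$.

\begin{algorithm}[htb]
\caption{\texttt{Anchored-DP-SRGD}}\label{alg:A}
\begin{algorithmic}[1]
\State $\theta_{-1}\gets0$ and $y_{-1},z_{-1}\gets\nabla\Phi(0)$.
\For{$t=0,\dots,T-1$}
\State $x_t\gets(1-\tau_t)y_{t-1}+\tau_tz_{t-1}$. Let $\mathcal B_t$ be the next $B_{\lev(t)}$ examples.
\State $G_t\gets G_{t^-}+\Mean\big((\eta_t\nabla f(x_t,d)-\eta_{t^-}\nabla f(x_{t^-},d))_{d\in\mathcal B_t};\Gamma_{\lev(t)}\big)$.
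\State $\theta_t\gets\big(2M\theta_{t-1}+\sum_k\lambda_kc_{I_k(t)}-G_t\big)\big/\big(2M+\sum_k\lambda_k\big)$.
\State $z_t\gets\nabla\Phi(\theta_t)$ and $y_t\gets(1-\tau_t)y_{t-1}+\tau_tz_t$.
\EndFor
\State \Return $y_{T-1}$.
\end{algorithmic}
\end{algorithm}

\mypar{\texttt{Level-DP-SRGD}} For a nonempty compact convex set $\K$, let $h_\K(u)=\max_{z\in\K}\ip uz$. The \emph{Steiner point} of $\K$ is
\[
\st(\K)=\E\,\nabla h_\K(Z)=\E[Z\,h_\K(Z)].
\]
The two expressions agree by Gaussian integration by parts. The first is an average of maximizers, so $\st(\K)\in\K$.

Put $\Lambda=L+MR$, $W=(1+2\sqrt{\ln n})\,\omega R$ and $J=\lfloor\log_2(1/\bar\alpha)\rfloor$. Starting from $y^{(0)}=0$, we compute
\[
y^{(i)}=\texttt{Phase}(y^{(i-1)},\beta_i,n_i),\qquad \beta_i=\frac{\Lambda R}{2^i},\qquad n_i=\frac n{2(J-i+1)^2},\qquad i=1,\dots,J,
\]
and output $y^{(J)}$. A phase (Algorithm~\ref{alg:B}) that starts from $y$ tracks the vectors
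\[
\Psi_t=\big(\nabla F(x_t),\ (F(x_t)-F(y))/R\big)\in\R^{p+1}.
\]
Loss values are not needed for this. For each example draw an independent uniform $u\in[0,1]$, and let $D(x,x',d)=\ip{\nabla f(x'+u(x-x'),d)}{x-x'}/R$. Its mean over $u$ is $(f(x,d)-f(x',d))/R$. The example contributes
\[
\psi_0(d)=\big(\nabla f(x_0,d),\,D(x_0,y,d)\big),\qquad
\psi_t(d)=\big(\nabla f(x_t,d)-\nabla f(x_{t^-},d),\,D(x_t,x_{t^-},d)\big)\quad(t>0).
\]
If a phase returns early, its remaining batches are discarded. All batches are therefore fixed in advance.

\begin{algorithm}[htb]
\caption{$\texttt{Phase}(y,\beta,n')$ of \texttt{Level-DP-SRGD}}\label{alg:B}
\begin{algorithmic}[1]
\State Let $N\ge1$ be the least power of two with $N^3\ge\Lambda W^2/(R\beta)$. Set $\tau=1/N$ and $2^m=8N$.
\State $y_{-1}\gets y$, $U_{-1}\gets0$, $\K_{-1}\gets\C$, $z_{-1}\gets\st(\C)$.
\For{$t=0,\dots,8N-1$}
\State $x_t\gets(1-\tau)y_{t-1}+\tau z_{t-1}$ and $j\gets m-\lev(t)$.
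\State Let $\mathcal B_t$ be the next $\lceil n'/(4\cdot2^j(j+1)^2)\rceil$ examples.
\State $G_t=(g_t,a_t)\gets G_{t^-}+\Mean\big((\psi_t(d))_{d\in\mathcal B_t};16\Lambda2^{-j}\big)$, with $g_t\in\R^p$ and $a_t\in\R$.
\State $\ell_t(z)\gets Ra_t+\ip{g_t}{z-x_t}$ and $\K_t\gets\{z\in\K_{t-1}:\ell_t(z)\le U_{t-1}-\beta\}$.
\State If $\K_t=\emptyset$, \Return $y_{t-1}$. Otherwise $z_t\gets\st(\K_t)$.
\If{$\|z_t-z_{t-1}\|\le W/N$}
\State $y_t\gets(1-\tau)y_{t-1}+\tau z_t$ and $U_t\gets U_{t-1}-\tau\beta/2$. \Comment{accepted step}
\Else
\State $y_t\gets y_{t-1}$ and $U_t\gets U_{t-1}$. \Comment{rejected step}
\EndIf
\EndFor
\State \Return $y_{8N-1}$.
\end{algorithmic}
\end{algorithm}

\section{Overview of Analysis}

\subsection{Utility analysis}
\mypar{Why anchors are needed} Take $L=R=M=1$ and consider depth $j$ of the tree. It has about $2^j$ nodes, each estimating a gradient difference of size $2^{-j}$. If these nodes share $n_j$ examples, each has privacy error about $\sigma\omega/n_j$. This does not decay with $j$, so adding the errors over all depths loses logarithms for every choice of the $n_j$. Anchors let the $2^j$ errors at one depth average out, which gains a factor $2^{-j/2}$. The sum then converges with $n_j\propto n/(j+1)^2$.

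\mypar{Why width reduces the number of steps} With $\tau=1/N$, the last term of \eqref{eq:couple} adds up to $O(Mr^2/N)$ if $z$ moves by at most $r$ per step. Steiner points travel a total distance of at most $W$, so most steps have $r\le W/N$, and we reject the others. The resulting error is $O(MW^2/N^3)$. The query point moves by only $O(R/N)$ at every step, rejected or not. This lets the tree supply every cut to accuracy about $1/\sqrt n$, where independent minibatches would give $\sqrt{N/n}$.

\subsection{Privacy analysis and DP-SCO bounds}
Privacy follows from Lemma~\ref{lem:priv}. We must also check that clipping never alters an input under our assumptions. In both algorithms this follows from the averaging steps alone, whatever the noise and wherever the minimizer lies.

\begin{thm}[Simplified version of Theorems~\ref{thm:A} and~\ref{thm:B}]
Let $\kappa=O(1)$. For every $\C$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$, there are single-epoch $(\varepsilon,\delta)$-DP algorithms using at most $2n$ gradients with expected excess risk
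\[
O\Big(LR\Big(\frac1{\sqrt n}+\frac{\sigma\omega}n\Big)\Big)\ \text{ in at most }2n^{1/4}\text{ steps},
\]
and
\[
O\Big(LR\Big(\frac1{\sqrt n}+\frac{\sigma\omega\ln^4n}n\Big)\Big)\ \text{ in }O\big((\omega^2\ln n)^{1/3}n^{1/6}\big)\text{ steps}.
\]
\end{thm}

\section{Utility and Privacy Analysis}
Constants hidden by $O(\cdot)$ are absolute, except where we assume $\kappa=O(1)$. Every point of $\C$ has gap at most $LR$. So when $n$ is below an absolute constant, or the relevant rate $\alpha$ or $\bar\alpha$ exceeds $1/2$, the output $0$ meets the risk bound with no steps. We exclude these cases from now on.

\subsection{Removing the logarithmic factors}

\begin{thm}[Excess population risk]\label{thm:A}
For every $M\ge0$ and every power of two $T\le n/2$, Algorithm~\ref{alg:A} is single epoch and $(\varepsilon,\delta)$-DP, uses at most $2n$ gradients, and satisfies
\[
\E\gap(y_{T-1})\le\frac{6MR^2}{T^2}+O\Big(LR\Big(\frac1{\sqrt n}+\frac{\sigma\omega\sqrt\kappa}n\Big)\Big).
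\]
If $\kappa=O(1)$ and $T$ is the least power of two with $T\ge\alpha^{-1/2}$, the risk is $O(LR\alpha)$ and $T\le2n^{1/4}$. The same statements hold with $\Pi_\C$ in place of $\nabla\Phi$ and $\sqrt p$ in place of $\omega$.
\end{thm}

\begin{proof}
Privacy is Lemma~\ref{lem:priv}. At most $T/2^k=H2^j$ steps have level $k$, so the number of examples used is at most $\frac n4\sum_{j\ge0}(j+1)^{-2}+T\le n$. Each is queried at no more than two points. For utility we use the following lemma, proved below.

\begin{lem}[Anchors]\label{lem:anchor}
In Algorithm~\ref{alg:A},
\[
\E\sum_{t=0}^{T-1}\Big(\eta_t\ip{\nabla F(x_t)}{z_t-x^*}+M\|z_t-z_{t-1}\|^2\Big)\le3MR^2+2R\sum_{k=0}^m\sqrt{T2^kv_k}.
\]
\end{lem}

\mypar{Telescopic summation} Multiply \eqref{eq:couple} by $A_t$. Since $F(x_t)+\ip{\nabla F(x_t)}{x^*-x_t}\le F(x^*)$ and $A_t\tau_t^2\le2$,
\[
A_t\gap(y_t)\le A_{t-1}\gap(y_{t-1})+\eta_t\ip{\nabla F(x_t)}{z_t-x^*}+M\|z_t-z_{t-1}\|^2.
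\]
Summing over $t$, and using Lemma~\ref{lem:anchor} and $A_{T-1}\ge T^2/2$, gives
\[
\E\gap(y_{T-1})\le\frac{6MR^2}{T^2}+\frac{4R}{T^2}\sum_{k=0}^m\sqrt{T2^kv_k}.
\]

\mypar{Summing over levels} We have $T2^k=T^2/(H2^j)$ and $1/B_k\le4H2^j(j+1)^2/n$. Hence
\[
\frac{\sqrt{T2^kv_k}}{T^2}\le\frac{8L(j+1)2^{-j}}{\sqrt n}+\frac{16L\sigma\omega\sqrt H\,(j+1)^22^{-j/2}}n.
\]
Both series in $j$ converge, and $H\le2\kappa$. This proves the bound. The projection variant is covered at the end of the proof of Lemma~\ref{lem:phi}.
\end{proof}

The proof of Lemma~\ref{lem:anchor} needs two facts.

\begin{lem}[Bounding $\ell_2$-sensitivity]\label{lem:sens}
For examples in the support of $\mathcal D$, clipping never changes a vector in Algorithm~\ref{alg:A}.
\end{lem}
\begin{proof}
At a root the vector has norm at most $TL\le\Gamma_m$. Otherwise let $k=\lev(t)<m$ and $s=t^-$. Unrolling the recursion gives
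\[
A_tx_t=A_{s-1}y_{s-1}+\sum_{i=s}^{t-1}\eta_iz_i+\eta_tz_{t-1},\qquad A_sx_s=A_{s-1}y_{s-1}+\eta_sz_{s-1}.
\]
With $a=A_{s-1}/A_t$, both $x_s$ and $x_t$ therefore lie in $ay_{s-1}+(1-a)\C$. So
\[
\|x_t-x_s\|\le(1-a)R\le(t-s+1)\tau_tR\le\frac{4R(t-s)}{t+2}.
\]
It follows that
\[
\|\eta_t\nabla f(x_t,d)-\eta_s\nabla f(x_s,d)\|\le(t-s)L+\eta_sM\|x_t-x_s\|\le2^k(L+4MR)\le4\kappa L2^k.
\]
As $m\ge1$, we have $\kappa\le T/2^m$, so the last quantity is at most $\Gamma_k$.
\end{proof}

\begin{lem}[The potential]\label{lem:phi}
The function $V(\theta)=\Phi(\theta)-\ip\theta{x^*}$ is convex and $1$-smooth, and $V(0)-\inf V\le3R^2/2$. If $\zeta$ has mean zero and is independent of $(S,Z)$, then for all $c\in\R^p$ and $a\in\R$,
\[
\E V(c+\zeta+aSZ)\le V(c)+\tfrac12\big(\E\|\zeta\|^2+a^2\sigma^2\omega^2\big).
\]
\end{lem}
\begin{proof}
The function $\Phi_0$ is convex with the $1$-Lipschitz gradient $\Pi_\C$, and averaging preserves both properties. Since $\Phi_0(\theta+u)\le\Phi_0(\theta)+h_\C(u)$, for $r'\ge r\ge0$ we have
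\begin{equation}\label{eq:width}
\E\Phi_0(\theta+r'Z)\le\E\Phi_0(\theta+rZ)+(r'-r)\,w(\C).
\end{equation}
As $\Phi_0(0)=0$, this gives $V(0)\le\rho\,w(\C)\le R^2$. By Jensen's inequality, $V(\theta)\ge\Phi_0(\theta)-\ip\theta{x^*}\ge-\|x^*\|^2/2\ge-R^2/2$.

For fixed $u$ and $s$, apply \eqref{eq:width} with $r=\rho$ and $r'=\sqrt{\rho^2+s^2}\le\rho+s^2/(2\rho)$. This gives
\[
\E V(u+sZ)\le V(u)+\frac{s^2w(\C)}{2\rho}\le V(u)+\frac{s^2\omega^2}2.
\]
Average over $s=aS$ and $u=c+\zeta$. Smoothness gives $\E V(c+\zeta)\le V(c)+\E\|\zeta\|^2/2$, which finishes the proof.

If $\Phi$ is replaced by $\Phi_0$, smoothness alone gives $\E V(u+sZ)\le V(u)+s^2p/2$. The lemma then holds with $\sqrt p$ in place of $\omega$. The rest of the analysis uses only this lemma and $\nabla\Phi\in\C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Apply \eqref{eq:tree} with $\Psi_t=\eta_t\nabla F(x_t)$, and rearrange the update for $\theta_t$:
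\begin{equation}\label{eq:split}
\eta_t\nabla F(x_t)=2M(\theta_{t-1}-\theta_t)+\sum_{k=0}^m\lambda_k\Big(c_{I_k(t)}-\frac{\xi_{I_k(t)}}{\lambda_k}-\theta_t\Big).
\end{equation}
We take the inner product of each term with $z_t-x^*=\nabla V(\theta_t)$ and sum over $t$.

Since $V$ is convex and $1$-smooth on $\R^p$,
\[
\ip{\theta_{t-1}-\theta_t}{\nabla V(\theta_t)}\le V(\theta_{t-1})-V(\theta_t)-\tfrac12\|z_t-z_{t-1}\|^2.
\]
So the first term of \eqref{eq:split} contributes at most $3MR^2-M\sum_t\|z_t-z_{t-1}\|^2$.

Next fix a $k$-block $I$. Let $c_I^+$ be the average of $\theta_t$ over $I$, which is the anchor of the next $k$-block if there is one. Convexity and then Jensen's inequality give, for every outcome,
\begin{equation}\label{eq:block}
\sum_{t\in I}\Big\langle c_I-\frac{\xi_I}{\lambda_k}-\theta_t,\nabla V(\theta_t)\Big\rangle
\le\sum_{t\in I}\Big(V\Big(c_I-\frac{\xi_I}{\lambda_k}\Big)-V(\theta_t)\Big)
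\le2^k\Big(V\Big(c_I-\frac{\xi_I}{\lambda_k}\Big)-V(c_I^+)\Big).
\end{equation}
Condition on everything before the first step of $I$. This fixes $c_I$ and the query points of that step. By Lemma~\ref{lem:sens}, either $\xi_I=0$, or $\xi_I=\zeta+(\Gamma_k/B_k)SZ$, where $\zeta$ is the sampling error of a fresh batch. Thus $\E\zeta=0$ and $\E\|\zeta\|^2\le\Gamma_k^2/B_k$. Lemma~\ref{lem:phi} gives
\[
\E V(c_I-\xi_I/\lambda_k)\le\E V(c_I)+\frac{v_k}{2\lambda_k^2}.
\]
Now \eqref{eq:block} telescopes in expectation over the $T/2^k$ blocks. The $k$th summand of \eqref{eq:split} contributes at most
\[
\lambda_k2^k\Big(\frac{3R^2}2+\frac T{2^k}\cdot\frac{v_k}{2\lambda_k^2}\Big)=2R\sqrt{T2^kv_k}.
\]
Adding the contributions proves the lemma.
\end{proof}

\subsection{Going below $n^{1/4}$ steps}

\begin{thm}\label{thm:B}
\texttt{Level-DP-SRGD} is single epoch and $(\varepsilon,\delta)$-DP. It uses at most $2n$ gradients in $T=O((\omega^2\ln n/\bar\alpha)^{1/3})$ batch gradient steps, and
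\[
\E\gap(y^{(J)})=O\big((L+MR)R\,\bar\alpha\big),\qquad \bar\alpha=\frac1{\sqrt n}+\frac{\sigma\omega\ln^4n}n.
\]
\end{thm}

\begin{proof}
Privacy is Lemma~\ref{lem:priv}. Phase $i$ has at most $16(2^iW^2/R^2)^{1/3}$ steps, and $2^J\le1/\bar\alpha$. Summing the geometric series gives the bound on $T$. Since $\omega\le n\bar\alpha$ and $\bar\alpha\le1$, we have $T=O((n^2\ln n)^{1/3})\le n/4$ for $n$ above an absolute constant. The number of examples used is at most $\frac{\pi^2}{24}\sum_in_i+T\le\frac{\pi^4}{288}n+\frac n4\le\frac{2n}3$. Each is queried at no more than three points.

For a phase started at $y$, let $\bar F=F-F(y)$. Define its \emph{model error}
\[
e=\max_t\max_{z\in\C}\big|\ell_t(z)-\bar F(x_t)-\ip{\nabla F(x_t)}{z-x_t}\big|,
\]
where $t$ ranges over the executed steps. We prove the next two lemmas below. Both concern a phase with $8N\le n$.

\begin{lem}[Progress of a phase]\label{lem:phase}
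For every outcome, the point $y'$ returned by $\texttt{Phase}(y,\beta,n')$ satisfies $\gap(y')\le\max\{\beta,\ \gap(y)-3\beta\}+2e$.
\end{lem}

\begin{lem}[Model error]\label{lem:model}
For every starting point, $\sqrt{\E e^2}=O\big(\Lambda R\,(1/\sqrt{n'}+\sigma\omega\ln^4n/n')\big)$.
\end{lem}

Let $e_i$ be the model error of phase $i$. Put $\beta_0=\Lambda R$ and $X_i=(\gap(y^{(i)})-2\beta_i)_+$, so that $X_0=0$. Since $\gap(y^{(i-1)})\le4\beta_i+X_{i-1}$, Lemma~\ref{lem:phase} gives $\gap(y^{(i)})\le\beta_i+X_{i-1}+2e_i$. Hence
\[
X_i\le X_{i-1}+(2e_i-\beta_i)_+\le X_{i-1}+e_i^2/\beta_i.
\]
We have $\Lambda R\bar\alpha\le\beta_J\le2\Lambda R\bar\alpha$, so Lemma~\ref{lem:model} gives $\E e_i^2=O(\beta_J^2(J-i+1)^4)$. Therefore
\[
\E\gap(y^{(J)})\le2\beta_J+O(\beta_J)\sum_{i=1}^J(J-i+1)^42^{-(J-i)}=O(\Lambda R\bar\alpha).\qedhere
\]
\end{proof}

The next lemma is a form of the Steiner point estimate of \cite{BKLLS}, stated in terms of width.

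\begin{lem}[Movement of Steiner points]\label{lem:steiner}
If $\C\supseteq\K_0\supseteq\dots\supseteq\K_r$ are nonempty compact convex sets and $r\le n$, then $\sum_{i=1}^r\|\st(\K_{i-1})-\st(\K_i)\|\le W$.
\end{lem}
\begin{proof}
Let $\varphi=h_{\K_{i-1}}-h_{\K_i}\ge0$ and $\mu_i=\E\varphi(Z)=w(\K_{i-1})-w(\K_i)$. Almost everywhere, $\nabla\varphi$ is a difference of two points of $\C$. The Gaussian Poincar\'e inequality $\mathrm{Var}\,\varphi(Z)\le\E\|\nabla\varphi(Z)\|^2$ then gives $\E\varphi(Z)^2\le\mu_i^2+R^2$.

Fix a unit vector $u$, and put $g=\ip uZ$ and $a=2\sqrt{\ln n}$. Then $\E(g-a)_+^2\le e^{-a^2/2}=n^{-2}$. Using $g\le a+(g-a)_+$, $\varphi\ge0$ and Cauchy--Schwarz,
\[
\ip u{\st(\K_{i-1})-\st(\K_i)}=\E[g\,\varphi(Z)]\le a\mu_i+\frac{\mu_i+R}n.
\]
Maximize over $u$ and sum over $i$. Widths are nonnegative, so $\sum_i\mu_i\le w(\C)$. The total is at most $(a+1)w(\C)+R\le W$.
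\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
We first show by induction that $\bar F(y_t)\le U_t+e$. This holds for $t=-1$, and a rejected step changes neither side. The choice of $N$ gives $M\tau(W/N)^2\le\Lambda W^2/(RN^3)\le\beta$. In an accepted step, \eqref{eq:couple} and $z_t\in\K_t$ therefore give
\[
\bar F(y_t)\le(1-\tau)(U_{t-1}+e)+\tau(U_{t-1}-\beta+e)+\frac{\tau\beta}2=U_t+e.
\]

Suppose the phase returns because $\K_t=\emptyset$. Then $x^*$ violates the cut of some step $s\le t$. By convexity, and because $U$ is nonincreasing,
\[
\bar F(x^*)\ge\ell_s(x^*)-e>U_{s-1}-\beta-e\ge U_{t-1}-\beta-e.
\]
Hence $\gap(y_{t-1})\le\beta+2e$.

Otherwise all $8N$ steps are completed. By Lemma~\ref{lem:steiner}, at most $N$ of them are rejected. So $U_{8N-1}\le-7\beta/2$, and $\gap(y')\le\gap(y)-3\beta+e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Whether or not step $t$ is accepted,
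\[
\|x_{t+1}-x_t\|\le\|y_t-y_{t-1}\|+\tau\|z_t-z_{t-1}\|\le2R/N.
\]
A step $t>0$ at depth $j=m-\lev(t)$ has $t-t^-=8N2^{-j}$. So
\[
\|\psi_t(d)\|\le(M+L/R)\|x_t-x_{t^-}\|\le16\Lambda2^{-j}.
\]
Also $\|\psi_0(d)\|\le2L$. Clipping is thus inactive, and each release is conditionally unbiased for $\Psi_t-\Psi_{t^-}$.

Define a seminorm on $\R^{p+1}$ by $|(g,a)|_*=\max_{z,z'\in\C}\ip g{z-z'}+R|a|$. It is at most $2R$ times the Euclidean norm, and $\E|Z|_*\le2w(\C)+R\le2\omega R$. By \eqref{eq:tree},
\[
e\le\max_t|G_t-\Psi_t|_*\le\sum_{j=0}^m\ \max_{t\text{ at depth }j}|\xi_t|_*.
\]
Depth $j$ has at most $2^j$ steps, with a common threshold $\Gamma$ and batch size $B$. Write $\xi_t=\zeta_t+(\Gamma/B)S_tZ_t$. We draw all pairs $(S_t,Z_t)$ in advance, and set $\zeta_t=0$ for steps that are not executed.

Given the past, $\zeta_t$ is an average of $B$ independent centered vectors of norm at most $2\Gamma$. Hoeffding's inequality in Hilbert space \cite{Pinelis} gives $\Pr[\|\zeta_t\|>s]\le2e^{-Bs^2/(8\Gamma^2)}$. Gaussian concentration gives $\Pr[|Z_t|_*>2\omega R+s]\le e^{-s^2/(8R^2)}$. Finally, $S_t^2$ is either constant or a scaled chi-square variable of mean at most $\sigma^2$. Union bounds over the depth give
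\[
\E\max_t\|\zeta_t\|^2=O\Big(\frac{(j+1)\Gamma^2}B\Big),\quad
\E\max_t|Z_t|_*^2=O\big((j+1)\omega^2R^2\big),\quad
\E\max_tS_t^2=O\big((j+1)\sigma^2\big).
\]
The $S_t$ are independent of the $Z_t$. Substitute $\Gamma=16\Lambda2^{-j}$ and $1/B\le4\cdot2^j(j+1)^2/n'$, and apply Minkowski's inequality:
\[
\sqrt{\E e^2}\le O(\Lambda R)\sum_{j=0}^m\Big(\frac{(j+1)^{3/2}2^{-j/2}}{\sqrt{n'}}+\frac{\sigma\omega(j+1)^3}{n'}\Big).
\]
Since $2^m\le n$, the lemma follows.
\end{proof}

\subsection{Lower bounds on batch gradient steps}
We finish by checking that both step bounds are tight. The construction is the standard smoothed Nemirovski function \cite{Nem,GN,DG}. We include the proof to make the required dimension explicit. It applies to all randomized algorithms, so in particular to those that add noise for privacy.

\begin{thm}\label{thm:lb}
Consider a randomized algorithm that makes at most $Q$ value and gradient queries in $\C$, arranged in $T$ steps, and outputs a point of $\C$. Let $N=T+1$. There is a convex, $1$-Lipschitz, $1$-smooth loss, the same for all examples, on which its expected excess risk is at least
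\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $1/(128N^2)$, if $\C$ is the Euclidean unit ball and $p\ge T+512N^3\ln(4(Q+1)N)$;
\item $\min\{N^{-2},s^2N^{-3}\}/128$, if $\C=\{x:\|x\|\le1,\ \|x\|_1\le s\}$ with $s\ge1$, and $p\ge T+512(Q+1)N^5$.
\end{enumerate}
\end{thm}

Take $Q=\mathrm{poly}(n)$. By (a), risk $O(\alpha)$ requires $\Omega(\alpha^{-1/2})$ steps once $p$ is a large enough multiple of $n^{3/4}\ln n$. This matches Theorem~\ref{thm:A} up to a constant, in dimensions where both rates in \eqref{eq:rates} can be nontrivial. The set in (b) has $\omega=O(s\sqrt{\ln p})$, and on it risk $O(\alpha)$ requires $\Omega(\min\{\alpha^{-1/2},(s^2/\alpha)^{1/3}\})$ steps. This matches the better of Theorems~\ref{thm:A} and~\ref{thm:B} up to logarithms. The case $s=1$ is the $\ell_1$ ball.

\begin{proof}
In case (a), let $v_1,\dots,v_N$ be uniformly random orthonormal vectors and $\mu=N^{-1/2}$. In case (b), let them be uniformly random distinct coordinate vectors and $\mu=\min\{N^{-1/2},s/N\}$. In both cases $-\mu\sum_iv_i\in\C$. Put $\gamma=\mu/(4N)$ and $\nu=\gamma/8$, and define
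\[
h_t(x)=\max_{i\le t}\big(\ip{v_i}x-i\gamma\big),\qquad
\tilde h_t(x)=\min_{y\in\R^p}\Big(h_t(y)+\frac{\|y-x\|^2}{2\nu}\Big).
\]
The Moreau envelope $\tilde h_t$ is convex, $1$-Lipschitz and $1/\nu$-smooth, and $h_t-\nu/2\le\tilde h_t\le h_t$. The minimizing $y$ lies within distance $\nu$ of $x$. By convexity, the value and gradient of $\tilde h_t$ at $x$ are thus determined by $h_t$ on the ball of radius $2\nu$ around $x$. Our loss is $\nu\tilde h_N$.

Fix the algorithm's randomness and treat its output as a query in step $N$. Consider a simulated run, stopped if it exceeds its query budget, in which step $t$ is answered using $\nu\tilde h_t$. A query $x$ in step $t$ of this run depends only on $v_1,\dots,v_{t-1}$. Let $i\ge t$. In case (a), concentration on the sphere gives
\[
\Pr\big[|\ip{v_i}x|>\gamma/4\big]\le2e^{-(p-T)\gamma^2/32}=2e^{-(p-T)/(512N^3)}.
\]
In case (b), at most $16/\gamma^2\le256N^4$ coordinates of $x$ exceed $\gamma/4$ in magnitude, so this probability is at most $256N^4/(p-T)$. There are at most $(Q+1)N$ pairs $(x,i)$. With probability at least $1/2$, all of them satisfy $|\ip{v_i}x|\le\gamma/4$.

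Work on this event. For a query $x$ in step $t$, any $y$ with $\|y-x\|\le2\nu$, and any $i>t$,
\[
\ip{v_i}y-i\gamma\le\gamma/2-(t+1)\gamma\le\ip{v_t}y-t\gamma.
\]
So $h_N=h_t$ on that ball, and the simulated run equals the real one. The output $\hat x$ satisfies $\tilde h_N(\hat x)\ge-\gamma/4-N\gamma-\nu/2\ge-\mu/2$, whereas $\tilde h_N(-\mu\sum_iv_i)\le-\mu$. The expected excess risk is therefore at least $\frac12\cdot\frac{\nu\mu}2=\mu^2/(128N)$. Averaging over the algorithm's randomness and fixing the worst $v_1,\dots,v_N$ completes the proof.
\end{proof}

\end{document}
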